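# Strong convergence and uniqueness in large dynamic games

Claude

*Autonomous unpublished manuscript*

Bray (2019) observed numerically that relative value iteration can solve a dynamic game even when the discount factor $\beta$ reaches one. I prove this for industries with many identical firms, finitely many firm states, smooth payoffs, independent full-support transitions, and profits that are monotone in the sense of Lasry and Lions (2007). Competition may be arbitrarily strong. Once the number of firms $N$ exceeds a threshold independent of $\beta$, the algorithm, started from zero and solving each period's game, converges to a Markov perfect equilibrium at a linear rate independent of $\beta$ and $N$. If $1-\beta\ge e^{-cN}$, this is the only symmetric equilibrium, even among strategies that depend on the history of industry states. An example shows that this condition is sharp up to the constant $c$.

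**Keywords.** Markov perfect equilibrium, strong convergence, relative value iteration, equilibrium uniqueness, mean field game.

**JEL classification.** C61, C63, C73, L13.

## 1. Introduction

I give conditions under which an industry model in the style of Ericson and Pakes (1995) has exactly one symmetric equilibrium, which relative value iteration finds quickly. The argument combines three facts:

1. When firms compete for a common market, the discounted effect of a shift in the industry's composition dies out geometrically, however strong the competition.
2. When many firms face independent noise, one firm barely moves the distribution of the next industry state.
3. After the most profitable history, little value can be at risk. A threat made there works only through events so rare that they matter only to exponentially patient firms.

Morton and Wecker (1977) and Bray (2019) showed that a single agent's relative values converge faster than discounting implies when the optimal chain is ergodic. This is strong convergence. Bray's third footnote suggests that it also holds with several agents. In general, however, value iteration need not converge in games (Kearns, Mansour, and Singh (2000), Zinkevich, Greenwald, and Littman (2005)), and industry models can have many equilibria (Besanko et al. (2010)).

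Under the assumptions of Section 2, I resolve both difficulties for large industries. Proposition 1 establishes strong convergence for every $\beta\in[0,1]$. Proposition 2 establishes uniqueness among symmetric equilibria unless $\beta$ is exponentially close to one. Proposition 3 shows that this exception is necessary.

## 2. Dynamic game

There are $N$ identical firms, which move simultaneously in discrete time. Each controls its own state, and their transitions are independent given their actions. There are no aggregate shocks. I use the following notation:

1. $\{1,\dots,m\}$ is the set of firm states, with $m\ge2$. The vector of ones is $\iota$, and $\delta_y$ is the $y$th unit vector.
2. $\mathbb P\subset\mathbb R^m$ is the probability simplex, and $\mathbb H$ is the space of vectors that sum to zero.
3. $\bar v$ is the average entry of $v\in\mathbb R^m$, and $\Delta v\equiv v-\bar v\iota$.
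4. $|\cdot|$ is the Euclidean or operator norm, $|\cdot|_1$ is the $\ell_1$ norm, and $\operatorname{sp}$ is a function's largest value minus its smallest.
5. $s$ is the industry state, which counts the firms in each state, and $\mu\equiv s/N$.
6. $f:\mathbb P\to\mathbb R^m$ is the profit function. A firm in state $x$ earns $f_x(\mu)$.
7. An action $a$, chosen from a compact set, yields the further payoff $\pi_x(a)$ and the next-state distribution $p_x(a)\in\mathbb P$.
8. $\beta\in[0,1]$ is the discount factor.
9. $\Gamma_x(w)\equiv\max_a\pi_x(a)+\langle p_x(a),w\rangle$, and $\Gamma(w)$ stacks these numbers. The gradient $\nabla\Gamma_x(w)$ is the best action's next-state distribution. It is the $x$th row of the stochastic matrix $Q(w)$.
10. A profile $q=(q_x)$ specifies a next-state distribution for each firm state. At $s$, it generates the next industry state $s^+$, and $s^+/N$ has mean $\nu(q)\equiv\sum_x\mu_xq_x$. I write $|q|\equiv\max_x|q_x|$.
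11. $V(x,s)$ is a value function. The continuation vector $w_x(V,q)$ has $y$th entry $\beta\,\mathrm E\,V(y,z_x+\delta_y)$, where $z_x$ counts the next states of the $N-1$ rivals of a firm in state $x$. If $s_x=0$, I set this entry to $\beta\,\mathrm E\,V(y,s^+)$. This convention only simplifies notation, since entries $V(x,s)$ with $s_x=0$ never enter an actual firm's problem.
12. A stage equilibrium of $V$ at $s$ is a profile with $q_x=\nabla\Gamma_x(w_x(V,q))$ for all $x$. One exists by Brouwer's theorem. Given one, $TV(x,s)\equiv f_x(\mu)+\Gamma_x(w_x(V,q))$.
13. A symmetric equilibrium is a common strategy that maps a firm's current state and the history of industry states to an action, and that is optimal after every history when the rivals follow it. It is Markov perfect if it depends only on $(x,s)$.

I maintain three assumptions, with constants $\rho>0$ and $L\ge1$.

**Assumption 1 (Ergodicity).** Every entry of every $p_x(a)$ is at least $\rho$.

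**Assumption 2 (Competition).** $\langle\mu-\tilde\mu,f(\mu)-f(\tilde\mu)\rangle\le0$ for all $\mu,\tilde\mu\in\mathbb P$.

**Assumption 3 (Smoothness).** The maximizer in $\Gamma_x$ is unique. The function $f$ is $C^2$ and each $\Gamma_x$ is $C^3$. The constant $L$ bounds $\pi$, $f$, the first two derivatives of $f$, and the second and third derivatives of $\Gamma_x$.

Assumption 2 is the monotonicity condition of Lasry and Lions (2007). It holds when $f_x(\mu)=k_xP(\langle k,\mu\rangle)$ for a decreasing function $P$ of any steepness, as in capacity competition and CES monopolistic competition. The conditions on $\Gamma$ hold in logit discrete choice models, where $a$ is a vector of choice probabilities and $\pi$ includes its entropy.

## 3. Multiagent relative value iteration

### 3.1 Algorithm

Adding a constant to $V$ leaves its stage equilibria unchanged, so the algorithm tracks only relative values:

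1. Initialize $n:=0$ and $V_0:=0$.
2. Increment $n$.
3. At each $s$, find a stage equilibrium of $V_{n-1}$ and compute $TV_{n-1}$.
4. Set $V_n$ to $TV_{n-1}$ minus its first element.
5. If $\operatorname{sp}(V_n-V_{n-1})$ exceeds the tolerance, go to 2. Otherwise return the stage equilibria of $V_n$.

Pakes and McGuire (1994) and Bray (2019) replace step 3 with a best response to the rivals' previous policies. That shortcut can fail under my assumptions, as the following example shows.

Let $m=2$. Each firm picks one of the two states, subject only to standard logit shocks, and lands in its chosen state with probability $0.9$. If state 2 is worth $I$ more than state 1, the firm lands there with probability

$$\sigma(I)\equiv0.1+0.8/(1+e^{-0.8I}).$$

Take $f_1=0$, $f_2=-100(\mu_2-\tfrac12)$, $\beta\ge\frac12$, and $N\ge10$. Starting from $V=f$ and a common probability $p$ of landing in state 2, the shortcut iterates

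$$p\mapsto\sigma\Big(-100\beta\Big(\frac{1+(N-1)p}{N}-\frac12\Big)\Big).$$

This map sends $p\ge0.8$ below $0.2$ and $p\le0.2$ above $0.8$, so it alternates forever from such a start. I therefore solve each period's game.

### 3.2 Strong convergence

**Proposition 1.** *Under Assumptions 1–3, there are $N_0$, $C$, and $\gamma<1$, depending only on $m$, $\rho$, and $L$, such that the following holds for all $N\ge N_0$ and $\beta\in[0,1]$. Every stage equilibrium in step 3 is unique, and there is a $V^*$ with*

$$\operatorname{sp}(V_n-V^*)\le C\gamma^n\quad\text{for all }n.$$

*The stage equilibria of $V^*$ form a Markov perfect equilibrium, for long-run average payoffs when $\beta=1$.*

The number of iterations needed for a given accuracy is thus bounded uniformly in the discount factor and the number of firms.

Bray's envelope argument shows that the Jacobian of $T$ is $\beta$ times a stochastic matrix. This fails in a game, because rivals' responses have first-order effects on a firm's value. The Appendix replaces that argument with four steps:

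1. I use Assumption 2 to construct a family of norms in which the Jacobian contracts differences across firm states, in the game with a continuum of firms.
2. I show that one firm changes the law of $s^+$ by only $O(N^{-1/2})$.
3. I show that discounting or mixing erases differences across industry states within $O(\log N)$ periods.
4. I combine these points to keep $V_n$ within $o(N^{-1/2})$ of its continuum counterpart at every horizon, and to show that $T$ contracts in that neighborhood.

The closest convergence results concern zero-sum games (Arapostathis, Borkar, and Kumar (2013), Akian et al. (2023)) or a continuum of players (Gomes, Mohr, and Souza (2010), Arapostathis, Biswas, and Carroll (2017), Cardaliaguet and Porretta (2019)). My first step is a discrete version of the energy method in the latter literature.

Using the continuum value function as an approximate solution of the finite game is the idea of Cardaliaguet et al. (2019). Bayraktar and Cohen (2018) and Cecchin and Pelino (2019) adapted it to finite states. Those papers fix the horizon and let $N$ grow. Proposition 1 fixes $N$ and lets the horizon grow.

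## 4. Uniqueness

### 4.1 Subexponential patience

**Proposition 2.** *Under Assumptions 1–3, there are $N_1$ and $c>0$, depending only on $m$, $\rho$, and $L$, such that the following holds. If $N\ge N_1$ and $1-\beta\ge e^{-cN}$, then the equilibrium of Proposition 1 is the only symmetric equilibrium.*

The conclusion is exact uniqueness in the finite game, after every history. It rules out other Markov perfect equilibria, nonstationary equilibria, and collusion enforced by industry-wide price wars.

To see why, consider the history after which some other equilibrium most outperforms $V^*$. The expected shortfall from this peak must be small for many periods. A firm changes the probability of each typical outcome by only a small fraction, so its incentive to depart from $V^*$'s policy is a small fraction of that shortfall. Assumption 2 keeps such incentives from being amplified, and so they cannot finance the peak. Only exponentially rare outcomes escape this reasoning.

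Green (1980) and Fudenberg, Levine, and Pesendorfer (1998) developed the idea that noise makes individuals negligible. Sugaya and Wolitzky (2021) found that collective punishments in large repeated games require nearly exponential patience. Those results bound departures from myopic play. Weintraub, Benkard, and Van Roy (2008) showed that oblivious strategies are approximately Markov perfect in large industries. Abbring et al. (2018) obtained exact uniqueness in an entry model with homogeneous incumbents. I know of no earlier exact uniqueness theorem that allows firm-specific states, strong competition, and this degree of patience.

### 4.2 Exponential patience

**Proposition 3.** *Take the two-state logit technology of Section 3.1 with $f(\mu)=100\mu_2\iota$. Assumptions 1–3 hold. For all sufficiently large $N$ and all $\beta$ with $0<1-\beta\le e^{-N/100}$, there are at least two symmetric Markov perfect equilibria.*

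In the second equilibrium, firms supply a public good for fear of an exponentially unlikely collapse that lasts exponentially long. Thus the industry can mix slowly even though every firm has full-support transitions.

## 5. Application: Estimating dynamic games

Estimators that pool markets usually assume that all markets play the same equilibrium, and counterfactuals usually require a selection rule. Consider a parameter set on which Assumptions 1–3 hold with common constants. If firms play a symmetric equilibrium and the conditions of Proposition 2 hold, each parameter implies one policy, and hence one likelihood and one counterfactual. By Proposition 1, a nested fixed point routine can compute the relative values to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, uniformly over the set.

## 6. Conclusion

Strong convergence survives competition among many firms, and the same forces make the symmetric equilibrium unique at all but exponential levels of patience.

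The results have limits. I have not computed the thresholds on $N$, which may be large. I count iterations, not the cost of solving stage games. And I do not cover asymmetric strategies, aggregate shocks, or transitions without full support.

## Appendix: Proofs

The letters $C$ and $c$ denote positive constants that depend only on $m$, $\rho$, and $L$, as do the constants in $O(\cdot)$. I always take $N$ larger than such a constant. Set $\varepsilon\equiv\rho/(2mL)$.

A stochastic matrix $Q$ with entries at least $\rho$ satisfies $\operatorname{sp}(Qv)\le(1-\rho)\operatorname{sp}(v)$ and $|Q'y|_1\le(1-\rho)|y|_1$ for $y\in\mathbb H$. By convexity of the square,

$$|Q'y+y^\circ|_1^2\le(1-\rho)|y|_1^2+(m/\rho)|y^\circ|^2.\tag{1}$$

Each $\Gamma_x$ satisfies $\Gamma_x(w+k\iota)=\Gamma_x(w)+k$. It is convex with an $L$-Lipschitz gradient, so

$$\Gamma_x(w)-\Gamma_x(\tilde w)\ge\langle\nabla\Gamma_x(\tilde w),w-\tilde w\rangle+|\nabla\Gamma_x(w)-\nabla\Gamma_x(\tilde w)|^2/(2L).\tag{2}$$

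Adding (2) to its mirror image and averaging with weights $\mu$ gives

$$\langle Q(w)'\mu-Q(\tilde w)'\mu,\,w-\tilde w\rangle\ge|Q(w)'\mu-Q(\tilde w)'\mu|^2/L.\tag{3}$$

### A.1 The continuum game

Define $U_n:\mathbb P\to\mathbb R^m$ and $\varphi_n:\mathbb P\to\mathbb P$ by $U_0\equiv0$ and

$$\varphi_n(\mu)=Q\big(\beta U_n(\varphi_n(\mu))\big)'\mu,\qquad U_{n+1}(\mu)=f(\mu)+\Gamma\big(\beta U_n(\varphi_n(\mu))\big).$$

Let $K_n(\mu)$ and $F(\mu)$ be the derivatives of $U_n$ and $f$, viewed as maps from $\mathbb H$ to $\mathbb R^m$. Given $n$ and $\mu$, abbreviate

$$\nu^*=\varphi_n(\mu),\quad w^*=\beta U_n(\nu^*),\quad Q=Q(w^*),\quad K=K_n(\nu^*),\quad G=\sum_x\mu_x\nabla^2\Gamma_x(w^*),$$

$$A=(I-\beta GK)^{-1}Q'\ \text{ on }\mathbb H,\qquad B=Q(I-\beta KG)^{-1}\ \text{ on }\mathbb R^m.$$

Let $q^*$ be the profile formed by the rows of $Q$. The matrix $G$ is positive semidefinite and $G\iota=0$, so $B\iota=\iota$.

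**Lemma 1.** *These objects are well defined, and $U_n$ satisfies the inequality in Assumption 2. There are constants $c_0,\alpha\in(0,1)$ and seminorms $\|\cdot\|_{n,\mu}$ such that the following hold, with $\theta\equiv(1+c_0)^{-1/2}$.*

*(a) The quantities $\operatorname{sp}(U_n)$, $|K_n|$, and $|(I-\beta KG)^{-1}|$ are at most $C$, and $|K_n(\mu)-K_n(\tilde\mu)|\le C|\mu-\tilde\mu|^\alpha$.*

*(b) The seminorms satisfy $c|\Delta v|\le\|v\|_{n,\mu}\le C|\Delta v|$,*

$$\|v\|_{n,\mu}\le(1+C|\mu-\tilde\mu|^\alpha)\|v\|_{n,\tilde\mu},\qquad\text{and}\qquad\|\beta Bv\|_{n+1,\mu}\le\theta\|v\|_{n,\nu^*}.$$

*(c) The map $\varphi_{n-t}\circ\dots\circ\varphi_{n-1}$ has Lipschitz constant at most $C(\beta+c_0)^{-t/2}$.*

*The same holds from any starting function $U_0=\tau(f+\Gamma(0))$ with $\tau\in[0,1]$.*

**Proof.** *Existence.* Suppose that $U_n$ is $C^1$ and $\langle y,K_ny\rangle\le0$ on $\mathbb H$, as is true for $n=0$. Brouwer's theorem gives a solution $\varphi_n(\mu)$, and (3) shows that it is unique.

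If $y-\beta GKy=y^\circ$, pairing with $Ky$ gives $\beta\langle Ky,GKy\rangle\le|y^\circ||\Delta Ky|$. Hence $|\beta GKy|^2\le L|\Delta K||y||y^\circ|$, and

$$|(I-\beta GK)^{-1}|\le2+L|\Delta K|.\tag{4}$$

Also $(I-\beta KG)^{-1}=I+\beta K(I-\beta GK)^{-1}G$. By the implicit function theorem, $\varphi_n$ has derivative $A$, and

$$K_{n+1}(\mu)=F+\beta QKA=F+\beta BKQ'.\tag{5}$$

*Energy.* Fix $y\in\mathbb H$. Let either $y_1=Ay$ and $z=\beta Ky_1$, or $y_1=B'y$ and $z=\beta K'y_1$. In both cases $y_1=Q'y+Gz\in\mathbb H$, and (5) gives

$$\langle y,K_{n+1}(\mu)y\rangle=\langle y,Fy\rangle+\beta\langle y_1,Ky_1\rangle-\langle z,Gz\rangle\le0.$$

This completes the induction. Define

$$\Lambda_{n,\mu}(y)\equiv-\langle y,K_n(\mu)y\rangle+\varepsilon(1-\rho)|y|_1^2.$$

Inequality (1) and $|Gz|^2\le L\langle z,Gz\rangle$ imply

$$\Lambda_{n+1,\mu}(y)\ge\beta\Lambda_{n,\nu^*}(y_1)+\varepsilon\rho|y_1|_1^2.\tag{6}$$

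*Bounds.* Follow the path $\mu_0=\mu$, $\mu_{t+1}=\varphi_{n-1-t}(\mu_t)$, and attach the subscript $t$ to the matrices of step $t$. Put $y_0=y$ and $y_{t+1}=A_ty_t$. Then (6) gives $\sum_t\beta^t|y_t|^2\le C\Lambda_{n,\mu}(y)$, and (5) gives

$$K_n(\mu)y=\sum_{t<n}\beta^tQ_0\cdots Q_{t-1}F_ty_t+\beta^nQ_0\cdots Q_{n-1}K_0(\mu_n)y_n.\tag{7}$$

By Cauchy–Schwarz,

$$|\Delta K_ny|\le C\sum_t\beta^t(1-\rho)^t|y_t|\le C\big(|y||\Delta K_ny|+|y|^2\big)^{1/2}.$$

So $|\Delta K_n|\le C$, and $c|y|^2\le\Lambda_{n,\mu}(y)\le C|y|^2$. Now (6) becomes

$$\Lambda_{n+1,\mu}(y)\ge b\,\Lambda_{n,\nu^*}(y_1),\qquad b\equiv\beta+c_0,$$

for some $c_0\in(0,1)$. Note that $\beta b^{-1/2}\le\theta$ and $\beta/b\le\theta^2$.

It follows that $|A_{t-1}\cdots A_0|\le Cb^{-t/2}$, which proves (c). Then (7) gives $|K_n|\le C$, and (4) bounds the inverses. Across firm states, $\operatorname{sp}(\Gamma(w))\le2L+(1-\rho)\operatorname{sp}(w)$, so $|\Delta U_n|\le C$. With $|K_n|\le C$, this bounds $\operatorname{sp}(U_n)$.

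Define

$$\|v\|_{n,\mu}\equiv\max\{\langle y,v\rangle:y\in\mathbb H,\ \Lambda_{n,\mu}(y)\le1\}.$$

This is equivalent to $|\Delta v|$. The case $y_1=B'y$ gives $\|Bv\|_{n+1,\mu}\le b^{-1/2}\|v\|_{n,\nu^*}$, which implies the last claim in (b).

*Hölder continuity.* Mark the path from $\tilde\mu$ with tildes. By (c), the two paths' matrices $F_t$, $Q_t$, and $G_t$ differ by at most $C\min\{1,C_1^t|\mu-\tilde\mu|\}$ for a constant $C_1$. We have the identity

$$K(I-\beta GK)^{-1}-\tilde K(I-\beta\tilde G\tilde K)^{-1}=(I-\beta KG)^{-1}\big[K-\tilde K+\beta K(G-\tilde G)\tilde K\big](I-\beta\tilde G\tilde K)^{-1}.$$

With (5), it gives $K_{n+1}(\mu)-K_{n+1}(\tilde\mu)=\beta B(K-\tilde K)\tilde A+O(|\mu-\tilde\mu|)$.

Since $Bv=B\Delta v+\bar v\iota$, the seminorm bound implies $|B_0\cdots B_{t-1}|\le C(t+1)\max\{1,b^{-t/2}\}$. Unrolling the recursion yields

$$|K_n(\mu)-K_n(\tilde\mu)|\le C\sum_t(t+1)\theta^t\min\{1,C_1^t|\mu-\tilde\mu|\}\le C|\mu-\tilde\mu|^\alpha$$

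whenever $\theta C_1^\alpha<1$. The middle claim in (b) follows from the definition of $\Lambda$. □

**Lemma 2.** *If $q_x=\nabla\Gamma_x(\beta U_n(\nu(q))+e_x)$ and $|\Delta e_x|\le e$ for all $x$, then $|\nu(q)-\nu^*|\le Ce$.*

**Proof.** Put $\nu=\nu(q)$, $w=\beta U_n(\nu)$, and $\hat\nu=Q(w)'\mu$, so that $|\nu-\hat\nu|\le Le$. Inequality (3) and the monotonicity of $U_n$ give

$$|\hat\nu-\nu^*|^2/L\le\langle\hat\nu-\nu^*,w-w^*\rangle\le\langle\hat\nu-\nu,w-w^*\rangle\le Ce|\nu-\nu^*|.$$

The triangle inequality completes the proof. □

**Lemma 3.** $\operatorname{sp}(U_{n+1}-U_n)\le C\theta^{n/2}$.

**Proof.** Starting from $\tau(f+\Gamma(0))$, the $n$th iterate is $U_n$ when $\tau=0$ and $U_{n+1}$ when $\tau=1$. Its derivative in $\tau$ is $\beta^nB_0\cdots B_{n-1}(f(\mu_n)+\Gamma(0))$. So Lemma 1(b) shows that $E_n\equiv U_{n+1}-U_n$ satisfies $|\Delta E_n|\le C\theta^n$.

Lemma 2 then gives $|\varphi_{n+1}-\varphi_n|\le C\theta^n$, and hence

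$$\bar E_{n+1}(\mu)=\beta\bar E_n(\varphi_n(\mu))+O(\theta^n).$$

Iterate this $k=\lfloor n/2\rfloor$ times. Up to $O(\theta^{n/2})$, it expresses $\bar E_n$ as $\beta^k$ times a $C$-Lipschitz function composed with $k$ of the maps $\varphi_j$. By Lemma 1(c), that term has span $O(\theta^k)$. □

### A.2 The finite game

**Lemma 4.** *Let $z$ count the outcomes of between $N/2$ and $N$ independent draws, and let $Y$ be one more independent draw. Suppose each draw gives every state probability at least $\rho$. For every function $\psi$, state $y$, and $\kappa\in(0,1]$, the difference $|\mathrm E\psi(z+\delta_y)-\mathrm E\psi(z+\delta_Y)|$ is at most each of*

$$CN^{-1/2}\operatorname{sp}(\psi)\qquad\text{and}\qquad C\kappa\,\mathrm E|\psi(z+\delta_Y)|+Ce^{-c\kappa^2N}\sup|\psi|.$$

**Proof.** Represent each draw as uniform with probability $m\rho$, and as a draw from the residual distribution otherwise. Condition on which $J$ draws in $z$ are uniform, and on the other outcomes. The uniform draws form a multinomial vector $Z_J$, and

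$$\Pr(Z_J+\delta_y=k)=\Pr(Z_{J+1}=k)\,mk_y/(J+1).$$

Let $z^\circ$ be $z$ plus one uniform draw. Then

$$\mathrm E\psi(z+\delta_y)-\mathrm E\psi(z^\circ)=\mathrm E[\psi(z^\circ)\ell],\qquad\ell\equiv m(Z_{J+1})_y/(J+1)-1.$$

Here $|\ell|\le m$. Hoeffding's inequality, applied to $J$ and then to $Z_{J+1}$, gives $\Pr(|\ell|>\kappa)\le Ce^{-c\kappa^2N}$ and $\mathrm E|\ell|\le CN^{-1/2}$. Also $m\rho\,\mathrm E|\psi(z^\circ)|\le\mathrm E|\psi(z+\delta_Y)|$. Both bounds follow, because $z+\delta_Y$ is a mixture of the vectors $z+\delta_{y'}$, and subtracting a constant from $\psi$ does not change the difference. □

I regard $U_n$ as a value function by evaluating it at $s/N$. Call $V$ *$n$-regular* if

$$\operatorname{sp}(V-U_n)\le r_N\equiv N^{-1/2-\alpha/4}.$$

**Lemma 5.** *Let $\tilde V$ be $n$-regular, let $V$ be arbitrary, and put $d=V-\tilde V$. Let $q$ and $\tilde q$ be stage equilibria of $V$ and $\tilde V$ at $s$. With $s^+$ generated by $q$, define*

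$$h\equiv\beta\,\mathrm E\,d(\cdot,s^+),\qquad\xi\equiv\max_x|w_x(d,q)-h|,\qquad\chi\equiv|\Delta h|+\xi.$$

*Then:*

*(a) $|q-q^*|\le C(\chi+N^{-1/2})$ and $|q-\tilde q|\le C\chi$. In particular, $\tilde V$ has a unique stage equilibrium at $s$.*

*(b) $(TV-T\tilde V)(\cdot,s)=Bh+O\big(\xi+(N^{-\alpha/4}+\chi^\alpha)|\Delta h|\big)$.*

*(c) $(TV-T\tilde V)(\cdot,s)=\bar h\iota+O(\chi)$.*

*(d) $TU_n=U_{n+1}+O(N^{-(1+\alpha)/2})$.*

**Proof.** For any profile $q$, the vector $(z_x+\delta_y)/N$ has mean $\nu(q)+O(1/N)$ and variance $O(1/N)$. So Lemma 1(a) gives

$$w_x(U_n,q)=\beta U_n(\nu(q))+O(N^{-(1+\alpha)/2}).$$

With Lemma 2, this proves (d). It also shows that $w_x(V,q)$ equals $\beta U_n(\nu(q))+O(\chi+N^{-1/2})$ up to a multiple of $\iota$. Lemma 2 then gives

$$|\Delta(w_x(V,q)-w^*)|\le C(\chi+N^{-1/2}),\qquad|\Delta(w_x(\tilde V,\tilde q)-w^*)|\le CN^{-1/2}.\tag{8}$$

This proves the first claim in (a). If $\chi$ exceeds a fixed constant, the remaining claims are immediate from $\operatorname{sp}(\tilde V)\le C$. So suppose that $\omega\equiv N^{-\alpha/4}+\chi^\alpha$ is small.

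Change the rivals' distributions from $\tilde q$ to $q$ one at a time. Moving one rival's next state from $y''$ to $y'$ changes the expectation of $\tilde V-U_n$ by $O(r_NN^{-1/2})=O(\omega/N)$, by Lemma 4. It changes the expectation of $U_n$ by $K(\delta_{y'}-\delta_{y''})/N+O(\omega/N)$, by (8) and Lemma 1(a). Summing over rivals,

$$w_x(\tilde V,q)-w_x(\tilde V,\tilde q)=\beta K(\nu(q)-\nu(\tilde q))+O(\omega|q-\tilde q|).$$

Define

$$u_x=w_x(V,q)-w_x(\tilde V,\tilde q),\qquad u=\max_x|\Delta u_x|,\qquad v=h+\beta K(\nu(q)-\nu(\tilde q)).$$

Since $|q-\tilde q|\le Lu$, we have $u_x=v+O(\xi+\omega u)$. By (8), $q_x-\tilde q_x=\nabla^2\Gamma_x(w^*)u_x+O(\omega u)$. Hence $\nu(q)-\nu(\tilde q)=Gv+O(\xi+\omega u)$, and

$$u_x=(I-\beta KG)^{-1}h+O(\xi+\omega u).$$

The inverse fixes $\iota$, so $u\le C\chi+C\omega u$. Thus $u\le C\chi$, which completes (a). Taking $V=\tilde V$ gives uniqueness.

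Finally, (8) gives $(TV-T\tilde V)(x,s)=\langle q_x^*,u_x\rangle+O(\omega u)$. This proves (b), and (c) follows from $B\iota=\iota$. □

**Lemma 6.** *Consider the industry chain whose successive steps follow the stage equilibria of an $(n-1)$-regular function, an $(n-2)$-regular function, and so on. Let $\mathrm{tv}_t$ be the largest total variation distance between its time-$t$ laws from two initial states. Then $\beta^t\mathrm{tv}_t\le C\sqrt N\theta_2^t$ for a constant $\theta_2<1$.*

**Proof.** This is trivial if $\beta\le1-c_0/2$. Otherwise the Lipschitz constants in Lemma 1(c) decay geometrically. By Lemma 5(a), each step has $\mathrm E|s^+/N-\varphi_j(\mu)|\le CN^{-1/2}$. By telescoping, $s_t/N$ stays within $CN^{-1/2}$ of the continuum path in expectation.

For two copies of the chain, put $X_t=|s_t-\tilde s_t|/\sqrt N$. There are therefore constants $k$ and $C_2$ such that $\mathrm EX_k\le X_0/4+C_2$ under any coupling.

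If $X_0\le4C_2$, the copies can be made to meet in one step with probability at least a constant $\delta\in(0,1]$. To see this, use the representation in Lemma 4, with the same $J$ uniform firms in both copies. With probability at least one half, $J\ge\rho N$ and the nonuniform counts differ by at most $C\sqrt N$. By Stirling's formula, the law of $Z_J$ overlaps its translate by such a vector by at least a positive constant.

Couple each block of $k$ steps maximally, and put $D_t=1\{s_t\ne\tilde s_t\}(1+\delta X_t/(2C_2))$. Then

$$\mathrm ED_k\le(1-\delta/2)D_0\ \text{ if }X_0\le4C_2,\qquad\mathrm ED_k\le\frac{1+\delta}{1+2\delta}D_0\ \text{ otherwise.}$$

Since $D_0\le C\sqrt N$, iterating proves the lemma. This choice of distance follows Hairer and Mattingly (2011). □

Set $\theta_1\equiv(1+\theta)/2$.

**Lemma 7.** *Let $d_n=W_n-\tilde W_n$. Suppose that, for $n_0\le n<n_2$, both $W_n$ and $\tilde W_n$ are $n$-regular and $\operatorname{sp}(d_{n+1}-TW_n+T\tilde W_n)\le e$. Then, for a constant $\gamma_1<1$,*

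$$\operatorname{sp}(d_n)\le C\big(\sqrt N\gamma_1^{n-n_0}\operatorname{sp}(d_{n_0})+N^{\alpha/8}e\big),\qquad n_0\le n\le n_2.$$

**Proof.** We may assume $e>0$. Put $M_n=\operatorname{sp}(d_n)$ and $g_n=\max_s\|d_n(\cdot,s)\|_{n,s/N}$. In Lemma 5 we have $\chi\le Cr_N$, and Lemma 4 gives $\xi\le CM_n/\sqrt N$. Lemmas 1(b) and 5(b) imply

$$g_{n+1}\le(\theta+CN^{-\alpha/4})g_n+C(M_n/\sqrt N+e)\le\theta_1g_n+C(M_n/\sqrt N+e).\tag{9}$$

By Lemma 5(c), up to a constant,

$$\bar d_{n+1}(s)=\beta\,\mathrm E\,\bar d_n(s^+)+O(g_n+M_n/\sqrt N+e).$$

Unroll this and apply Lemma 6. With $a_t\equiv\min\{1,C\sqrt N\theta_2^t\}$,

$$M_n\le a_{n-n_0}M_{n_0}+Cg_n+C\sum_{j=n_0}^{n-1}a_{n-1-j}\big(g_j+M_j/\sqrt N+e\big).\tag{10}$$

Choose $\gamma_1<1$ larger than $\theta_1$ and $\theta_2^{\alpha/4}$. Since $a_t\le(C\sqrt N\theta_2^t)^{\alpha/4}$, we have $\sum_ta_t\gamma_1^{-t}\le CN^{\alpha/8}$.

Let $R_n=\sqrt N\gamma_1^{n-n_0}M_{n_0}+N^{\alpha/8}e$ and $R=\max_nM_n/R_n$. Then (9) gives

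$$g_n\le C\big(\gamma_1^{n-n_0}M_{n_0}+RR_n/\sqrt N+e\big).$$

Substituting into (10) gives $R\le C+CN^{\alpha/8-1/2}R$. Thus $R\le C$. □

**Proof of Proposition 1.** Suppose $V_j$ is $j$-regular for all $j<n$. Apply Lemma 7 to $(V_j,U_j)$, with $d_0=0$ and with $e=CN^{-(1+\alpha)/2}$ from Lemma 5(d). This gives

$$\operatorname{sp}(V_n-U_n)\le CN^{-1/2-3\alpha/8}\le r_N/2.\tag{11}$$

By induction, (11) holds for every $n$. Lemma 5(a) then shows that the stage equilibria are unique.

By Lemma 3, there is $n_1=\lceil C_3\log N\rceil$ such that $V_k$ is $n$-regular whenever $k\ge n\ge n_1$. Apply Lemma 7 to $(V_{n+1},V_n)$ from $n_1$, with $e=0$. It gives $\operatorname{sp}(V_{n+1}-V_n)\le C\gamma_1^{n-n_1}$. So $V_n$ converges to some $V^*$, which is $n$-regular for all $n\ge n_1$.

If $n\ge2n_1$, then $\operatorname{sp}(V_n-V^*)\le C\gamma_1^{n/2}$. If $n<2n_1$, then (11) and Lemma 3 give

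$$\operatorname{sp}(V_n-V^*)\le N^{-1/2}+C\theta^{n/2}\le Ce^{-n/(4C_3)}+C\theta^{n/2}.$$

This proves the rate.

Taking limits in the stage equilibrium conditions shows that $TV^*=V^*+k$ for some number $k$. If $\beta=1$, this is each firm's average-reward optimality equation. If $\beta<1$, then $V^*+k/(1-\beta)$ solves each firm's Bellman equation. □

### A.3 Uniqueness

Let $\beta<1$, and normalize $V^*$ so that $TV^*=V^*$. Fix any symmetric equilibrium. Write $H$ for a history ending in $s$, and $Hs^+$ for its extension by $s^+$. Let $P\psi(H)\equiv\mathrm E\psi(Hs^+)$ under this equilibrium.

Let $V(x,H)$ be the equilibrium value function. Extend it to $s_x=0$ by solving

$$V(x,H)=f_x(\mu)+\Gamma_x(\beta PV(\cdot,H)),$$

which is a contraction on bounded functions. Then $V(\cdot,H)$ is obtained by applying $T$ at $s$ to the continuation function $s^+\mapsto V(\cdot,Hs^+)$.

Define

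$$d(\cdot,H)\equiv V(\cdot,H)-V^*(\cdot,s),\qquad g\equiv|\Delta d|,\qquad M\equiv\sup_{x,H}|d(x,H)|<\infty.$$

Lemma 5 applies at every history, with $\tilde V=V^*$ and any $n\ge n_1$. Let $\xi(H)$ be the quantity defined there.

**Lemma 8.** *We have $g\le C$. Moreover, for every integer $k\ge1$,*

$$(Pg)^2\le C\big(k^{-1/2}+\Xi_k+kN^{-1/2}\big),\qquad\Xi_k\equiv\sum_{t=0}^kP^t\xi,$$

*where $C$ does not depend on $k$.*

**Proof.** Two firms in the same industry land in the same state with probability at least $\rho$, and then have the same continuation value. The same holds for unoccupied states if their next states are drawn independently. So the supremum of $V(x,H)-V(x',H)$ is at most $4L$ plus $1-\rho$ times itself. This bounds $|\Delta V|$, and hence $g$.

Put $w=\beta PV(\cdot,H)$, $\mu^\circ=Q(w)'\mu$, and $\zeta=\xi+N^{-1/2}$. By Lemma 4 and $\operatorname{sp}(V^*)\le C$, every firm's continuation vector is $w+O(\zeta)$. Therefore

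$$V(\cdot,H)=f(\mu)+\Gamma(w)+O(\zeta),\qquad\mathrm E|s^+/N-\mu^\circ|\le C\zeta.$$

Take any $\nu\in\mathbb P$, and put $\nu^+=\varphi_n(\nu)$ and $\tilde w=\beta U_n(\nu^+)$. Apply convexity to the terms weighted by $\mu$, and (2) to those weighted by $\nu$. Then apply (1). This gives

$$\begin{aligned}\langle\mu-\nu,\Gamma(w)-\Gamma(\tilde w)\rangle&\le\langle\mu^\circ-\nu^+,w-\tilde w\rangle-\frac1{2L}\sum_x\nu_x|\nabla\Gamma_x(w)-\nabla\Gamma_x(\tilde w)|^2\\&\le\langle\mu^\circ-\nu^+,w-\tilde w\rangle-\varepsilon|\mu^\circ-\nu^+|_1^2+\varepsilon(1-\rho)|\mu-\nu|_1^2.\end{aligned}$$

Define

$$\Psi_n(H,\nu)\equiv\langle\mu-\nu,V(\cdot,H)-U_n(\nu)\rangle-\varepsilon(1-\rho)|\mu-\nu|_1^2.$$

Assumption 2 and the bounds on $\Delta V$ and $\Delta U_n$ now give

$$\Psi_{n+1}(H,\nu)\le\mathrm E\big[\beta\Psi_n(Hs^+,\nu^+)-\varepsilon\rho|s^+/N-\nu^+|_1^2\big]+C\zeta(H).$$

Also $|\Psi_n(H,\nu)|\le C|\mu-\nu|_1$.

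Fix $n\ge\max\{k,n_1\}$. Run the equilibrium from $H$ and the continuum path from $\nu$. Let $y_t\le C$ be the expected positive part of $\Psi_{n-t}$ at time $t$. For small enough $c$, the last two inequalities and Jensen's inequality yield

$$y_t\le y_{t+1}-cy_{t+1}^2+CP^t\zeta(H).$$

Put $Z=\sum_{t<k}P^t\zeta(H)$. If $Z\le1$, summing shows that $y_t\le Ck^{-1/2}$ for some $t\le k$, and $y_0\le y_t+CZ$. If $Z>1$, then $y_0\le CZ$. In either case,

$$\Psi_n(H,\nu)\le C(k^{-1/2}+Z)\quad\text{for every }\nu.$$

I finish with Minty's (1962) device. Suppose every $\mu_x$ is at least $\rho/2$. Put $u=\Delta(V(\cdot,H)-U_n(\mu))$, and take $\nu=\mu-cu$ with $c$ small. Then $\nu\in\mathbb P$, and $\Psi_n(H,\nu)\ge c|u|^2/2$ because $U_n$ is Lipschitz. Since $V^*$ is $n$-regular, $g(H)^2\le C(k^{-1/2}+Z)$.

From any history, the next industry state violates $\min_x\mu_x\ge\rho/2$ with probability $O(1/N)$. The lemma follows from $(Pg)^2\le P(g^2)$. □

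**Proof of Proposition 2.** Suppose $M>0$.

*Step 1: differences across firm states.* Fix a small $\eta>0$. By Lemma 8, there are $k$ and $\eta_0\le\eta$ such that, for large $N$, $\Xi_k(H)\le\eta_0$ implies $Pg(H)\le\eta$.

At such a history $\chi\le2\eta$. Lemma 5(a) and Hoeffding's inequality give $|s^+/N-\nu^*|\le C\eta$, except with probability $Ce^{-c\eta^2N}$. Put $g_n(H)=\|d(\cdot,H)\|_{n,\mu}$. Lemmas 1(b) and 5(b) then give

$$g_{n+1}\le(\theta+C\eta^\alpha+CN^{-\alpha/4})Pg_n+C\xi+Ce^{-c\eta^2N}M.$$

Choose $\eta$ so that the first coefficient is at most $\theta_1$ for large $N$. From now on $\eta$, $\eta_0$, and $k$ are constants.

If instead $\Xi_k(H)>\eta_0$, then $g_{n+1}(H)\le C\Xi_k(H)$ because $g$ is bounded. Hence, at every history and for all $n\ge n_1$,

$$g_{n+1}\le\theta_1Pg_n+C\Xi_k+Ce^{-c_1N}M$$

for a constant $c_1$. Iterate and let $n$ grow. Since the seminorms are uniformly equivalent,

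$$g\le C\sum_{t\ge0}\theta_1^tP^t\Xi_k+Ce^{-c_1N}M.\tag{12}$$

Lemma 4 gives $\xi\le CM/\sqrt N$, so (12) implies

$$\sup g\le CM/\sqrt N.\tag{13}$$

*Step 2: levels.* Lemma 5(c) gives

$$|\bar d-\beta P\bar d|\le C(Pg+\xi).\tag{14}$$

Fix constants $\theta_1<\lambda<\beta_1<1$. If $\beta\le\beta_1$, then (13) and (14) give $M\le CM/\sqrt N$, a contradiction. So let $\beta>\beta_1$.

Suppose $d^+\equiv\sup\bar d$ is positive, and define the shortfall $D\equiv d^+-\bar d\ge0$. Then (14) gives

$$(1-\beta)d^++\beta PD\le D+C(Pg+\xi).\tag{15}$$

Apply the second bound of Lemma 4 to $d(y,\cdot)-d^+$, whose magnitude is at most $D+g$. This gives

$$\xi\le C\kappa P(D+g)+Ce^{-c\kappa^2N}M.\tag{16}$$

Put $c_2=\min\{c_1,c\kappa^2\}$ and $\tau=e^{-c_2N}M$. Choose a history $H_0$ with $D(H_0)\le\tau$. For bounded $\psi\ge0$, write

$$[\psi]\equiv\sum_{t\ge0}\lambda^tP^t\psi(H_0),\qquad\text{so that}\qquad[P\psi]=\frac{[\psi]-\psi(H_0)}{\lambda}.$$

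Because $\theta_1<\lambda<\beta_1$, inequalities (12), (15), and (16) become

$$\begin{aligned}[g]&\le C([\xi]+\tau),\\(1-\beta)d^++[D]&\le C([g]+[\xi]+\tau),\\ [\xi]&\le C\kappa([D]+[g])+C\tau.\end{aligned}$$

None of these constants depends on $\kappa$. Fixing $\kappa$ small enough gives $[\xi]\le C\tau$, and thus $(1-\beta)d^+\le C\tau$. The same argument applies to $-d$, so $(1-\beta)\sup|\bar d|\le C\tau$.

*Step 3: conclusion.* Combining this with (13),

$$M\le C\Big(N^{-1/2}+\frac{e^{-c_2N}}{1-\beta}\Big)M.$$

This is impossible when $1-\beta\ge e^{-c_2N/2}$ and $N$ is large. So $M=0$, and every continuation function equals $V^*$. Its stage equilibria are unique by Lemma 5(a), and the maximizing actions are unique by Assumption 3. □

**Proof of Proposition 3.** Assumption 2 holds with equality, and the other two assumptions are clear. Identify an action with the probability $p$ of landing in state 2. Its payoff $\pi(p)\in[0,\log2]$ is the entropy of the underlying choice. One equilibrium plays $p=\sigma(100\beta/N)$ at every state.

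For the second, put $j=\lceil3N/4\rceil$. Let firms play $p_1\in[\frac34,\frac45]$ when $s_2\ge j$, and $p_0\in[\frac25,\frac35]$ otherwise. Define

$$e_1=\Pr(\mathrm{Bin}(N,p_1)<j),\qquad e_0=\Pr(\mathrm{Bin}(N,p_0)\ge j),\qquad t(p)=\Pr(\mathrm{Bin}(N-1,p)=j-1).$$

This policy's value is a constant plus $100s_2/N+J\cdot1\{s_2\ge j\}$, where

$$J=\frac{\pi(p_1)-\pi(p_0)+100\beta(p_1-p_0)}{1-\beta+\beta e_1+\beta e_0}.$$

When rivals play $p$, landing in state 2 is worth $I(p)=\beta(100/N+Jt(p))$. The policy is an equilibrium if $\sigma(I(p_i))=p_i$ for $i=0,1$.

The binary relative entropy of $\frac34$ is below $0.0074$ with respect to $\frac45$, and above $0.049$ with respect to $\frac35$. By Stirling's formula, uniformly on the rectangle and for large $N$,

$$e_1\ge e^{-0.008N},\qquad\max\{e_0,t(p_0)\}\le e^{-0.04N}.$$

So the denominator of $J$ is $(1+o(1))e_1$. Now consider the rectangle's faces:

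1. $I(p_0)\to0$ uniformly. So $\sigma(I(p_0))-p_0$ is positive at $p_0=\frac25$ and negative at $p_0=\frac35$.
2. At $p_1=\frac34$, we have $e_1\to\frac12$ and $t(p_1)\to0$. So $\sigma(I(p_1))-p_1<0$.
3. At $p_1=\frac45$, the binomial probabilities below $j$ fall by a factor of at most $\frac34$ per step, and the largest is at most $t(p_1)$. Hence $e_1\le4t(p_1)$ and $I(p_1)\ge(15-\log2)/4-o(1)>3$. So $\sigma(I(p_1))-p_1>0$.

The Poincaré–Miranda theorem states that two continuous functions on a rectangle have a common zero if each takes opposite signs on its own pair of opposite faces. That zero is the second equilibrium. □
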